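# Integrality of the k-Median LP on Unclustered Data via Boundary-Point Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tightness guarantees for the $k$-median linear program (LP) on random Euclidean data require clusters with disjoint supports. In experiments, however, the LP is often tight on overlapping mixtures and even on a single Gaussian, and it has been open whether this holds with high probability. We answer the question for fixed $k,d\ge2$ as the sample size $n$ grows. Our starting point is that, to leading order, a fractional solution gains only on boundary points shared by two clusters. From this we prove that (i) for every nondegenerate distribution with overlapping clusters, the LP fails to be tight with probability bounded away from zero, and (ii) under a stability condition, the probability of tightness converges to a constant strictly between $0$ and $1$, and $n^{2/d}$ times the gap has a Poisson-process limit. For every $k$ and $d$, this constant can be arbitrarily close to $1$ for a single Gaussian. For the isotropic Gaussian with $k,d\ge3$, the probability of tightness tends to $0$.

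## 1 Introduction

The $k$-median problem selects $k$ samples as centers so as to minimize the total distance from the samples to their nearest centers. It is NP-hard even in the plane (Megiddo and Supowit, 1984). Its natural LP relaxation nevertheless often has an integral optimum, which solves the problem and certifies the solution.

Existing theory explains this for data drawn from disjoint balls. Awasthi et al. (2015) observed that the LP also appears to be integral with high probability when nothing is planted, even on one isotropic Gaussian, and asked for an explanation. Bandeira (2015, Open Problem 9.3) asks whether it is tight for generative models without community structure. Del Pia and Ma (2023) pose the question for overlapping models, including subgaussian mixtures.

The difficulty is that there is no planted solution around which to build a certificate. Near each population center, several samples at distance about $n^{-1/d}$ compete to be chosen, and their costs differ by only about $n^{-2/d}$.

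Our analysis of this competition has parallels with that of Lyu, Xiao and Jia (2026) for $k$-means local search. They show that two individually useless moves can help jointly only through a shared cluster, that only points in thin boundary slabs take part, and that certificates can screen out the rest. We share their focus on boundary points, here for fractional moves of centers. Two centers interact only through the slab around their common facet. This interaction is also of order $n^{-2/d}$, so neither effect dominates, and tightness remains random in the limit.

The paper makes three contributions:

- We identify a two-center obstruction that rules out tightness with high probability for every regular distribution.
- We screen fractional solutions with dual certificates, and obtain the limit law of the gap and the limiting probability of tightness.
- We bound this probability for single Gaussians and overlapping mixtures, and prove a constant gap for isotropic Gaussians.

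## 2 Related Work

For unit balls whose centers are $\Delta$ apart, Nellore and Ward (2015) proved recovery with squared distances when $\Delta\ge3.75$. Awasthi et al. (2015) treated unsquared distances. Del Pia and Ma (2023) corrected that analysis and proved recovery for $\Delta>3.29$, and for $\Delta>2$ when the density decreases radially. These papers use the dual *contribution function* that we use in Section 6. None of them allows overlap.

Without planted clusters, the LP is always tight on a line (de Vries et al., 1998). Ahn et al. (1988) found a small constant relative gap for uniform planar points when $k$ grows with $n$. Our results concern fixed $k$.

Our analysis also borrows from statistics. Facet integrals appear in the Hessian of the $k$-means risk (Pollard, 1982), and our deviation bound follows Kim and Pollard (1990). For fractional solutions, the facet term becomes an average of one-dimensional transport costs, as in sliced Wasserstein distances (Rabin et al., 2011).

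## 3 Problem Setup and Preliminaries

Fix $d,k\ge2$ and $p\in\{1,2\}$, and let $c(x,z)=|x-z|^p$. The case $p=1$ is $k$-median, and $p=2$ is the variant of Nellore and Ward. Let $x_1,\dots,x_n$ be i.i.d. from $P$ on $\mathbb R^d$. We write $P\psi$ and $P_n\psi$ for population and sample averages. The relaxation is
$$\mathrm{LP}_n=\min\Big\{\tfrac1n\textstyle\sum_{i,j}c(x_i,x_j)\zeta_{ij}:\ \sum_j\zeta_{ij}=1,\ 0\le\zeta_{ij}\le y_j,\ \sum_jy_j=k\Big\}.$$
Requiring $y\in\{0,1\}^n$ gives $\mathrm{IP}_n$. The LP is *tight* if $\mathrm{LP}_n=\mathrm{IP}_n$.

An *opening* is a compactly supported measure $y$ of mass $k$. A point $x$ uses its nearest unit of mass, at cost
$$\varphi_x(y)=\int_0^\infty\big(1-y(B_{x,r})\big)_+\,dr,\qquad B_{x,r}=\{z:c(x,z)\le r\}.\tag{1}$$
Put $\Phi=P\varphi$ and $\Phi_n=P_n\varphi$. Then $\mathrm{LP}_n$ is the minimum of $\Phi_n$ over openings supported on the sample. For a $k$-tuple $z$, let $F(z)=P\min_ac(x,z_a)$, and define $F_n$ likewise.

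Let $m=(m_1,\dots,m_k)$ minimize $F$, with Voronoi cells $V_a$ and opening $y^*=\sum_a\delta_{m_a}$. Write $c_a=c(\cdot,m_a)$. Let $c_{(1)}\le c_{(2)}$ be the two smallest of these costs, and let $\mu=c_{(2)}-c_{(1)}$ be the margin. Set
$$g_a(x)=\nabla_zc(x,m_a),\qquad H_a=P[1_{V_a}\nabla_z^2c(x,m_a)].$$
Optimality gives $P[1_{V_a}g_a]=0$. The *facet* $T_{ab}$ consists of the points whose nearest centers are exactly $m_a$ and $m_b$. If $P$ has density $f$, let $\nu_{ab}$ be surface measure on $T_{ab}$ weighted by $f/|\nabla(c_a-c_b)|$.

**Definition 3.1 (Regularity).** $P$ is *regular* if the following hold.

- **(R1)** It has a density $f(x)\le Ce^{-|x|/C}$ that is continuous and positive at each $m_a$, and continuous at almost every point of each facet.
- **(R2)** The minimizer $m$ is unique up to order, and $F(m+u)\ge F(m)+\gamma|u|^2$ for some $\gamma>0$ and all small $u$.
- **(R3)** Some $\nu_{ab}$ is nonzero.

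Condition (R2) is the usual nondegeneracy assumption in clustering asymptotics. Condition (R3) says that the clusters overlap.

## 4 Boundary-Point Expansion

A *profile* $\mathbf y=(y_1,\dots,y_k)$ is a tuple of probability measures on $\mathbb R^d$ with finite second moments. Let $\bar y\in\mathbb R^{kd}$ be its tuple of means, and let $\mathbf y-w$ be its translate by $-w$. For $h>0$, let $\mathbf y^h$ be the sum of the laws of $m_a+hU_a$, where $U_a\sim y_a$.

A point deep inside $V_a$ uses only $y_a$, so its cost is linear in the profile. A point near $T_{ab}$ can combine the cheap parts of $y_a$ and $y_b$. Accordingly, define
$$\Psi(\mathbf y)=\frac12\sum_a\mathbb E\,U_a^\top H_aU_a-\frac12\sum_{a<b}\int\max\,\mathbb E\big(g_a(x)\cdot U_a-g_b(x)\cdot U_b\big)^2\,d\nu_{ab}(x),\tag{2}$$
where the maximum is over couplings of $y_a$ and $y_b$. Each boundary point chooses its own coupling, whereas a random integral solution must use one coupling for all points.

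**Proposition 4.1 (Local expansion).** *Assume (R1) and fix $R$. Uniformly over profiles supported in the ball of radius $R$, we have $h^{-2}(\Phi(\mathbf y^h)-F(m))\to\Psi(\mathbf y)$ as $h\to0$. With $h=n^{-1/d}$, and with the same uniformity,*
$$h^{-2}\big(\Phi_n(\mathbf y^h)-F_n(m)\big)=\Psi(\mathbf y)+\xi_n\cdot\bar y+o_{\mathbb P}(1),\qquad \xi_{n,a}=h^{-1}P_n[1_{V_a}g_a].$$

Appendix A contains the proof. On tuples of point masses, $\Psi$ is a quadratic form $Q(u)=u^\top Qu$, which is positive definite under (R2). Separating means from fluctuations gives
$$\Psi(\mathbf y)=Q(\bar y)+\Psi(\mathbf y-\bar y).\tag{3}$$

**Definition 4.2 (Limiting gap).** Let $\Pi_1,\dots,\Pi_k$ be independent Poisson processes on $\mathbb R^d$ with intensities $f(m_a)$, and let $\Pi=\Pi_1\times\dots\times\Pi_k$. Define
$$\mathcal G=\min_{u\in\Pi}Q(u)-\inf_{\mathbf y:\ y_a(\Pi_a)=1}\Psi(\mathbf y),\qquad \theta(P)=\mathbb P(\mathcal G=0).$$

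## 5 A Two-Center Obstruction

Splitting one center does not help, because $\Psi$ is affine in $y_a$ when the other components are point masses. Splitting two adjacent centers can.

**Proposition 5.1 (Joint improvement).** *Suppose $\nu_{ab}\ne0$. There are unit vectors $u,v$ such that the four tuples with $\pm u$ in position $a$, $\pm v$ in position $b$ and $0$ elsewhere have the same value $q$ of $Q$, while their average profile has value $q-\kappa$ with $\kappa>0$.*

*Proof.* Since $d\ge2$, we can choose $u,v$ with $\int(g_a\cdot u)(g_b\cdot v)\,d\nu_{ab}=0$. The four values then agree. In the average profile, each $x$ pairs the signs optimally, so (2) gives $\kappa=\int|g_a\cdot u|\,|g_b\cdot v|\,d\nu_{ab}$. The two factors vanish only on hyperplanes through $m_a$ and $m_b$, respectively. Neither hyperplane is the bisector, so both are $\nu_{ab}$-null. ∎

**Theorem 5.2 (Failure of high-probability tightness).** *For every regular $P$ there is $\eta>0$ such that*
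$$\liminf_{n\to\infty}\mathbb P\big(\mathrm{IP}_n-\mathrm{LP}_n\ge\eta\,n^{-2/d}\big)>0.$$

The proof, in Appendix B, finds this configuration in the sample.

## 6 Screening and the Limit Law

To prove tightness we must also exclude fractional solutions that open distant samples or shift mass between cells. Let $\rho(z)=\min\{1,\min_a|z-m_a|\}$ and
$$D(y)=\int\rho^2\,dy+\sum_a|y(V_a)-1|.$$

**Definition 6.1 (Stability).** $P$ is *stable* if (R1) and (R3) hold and, for some $\gamma>0$,
$$\Phi(y)\ge F(m)+\gamma D(y)\quad\text{for every finitely supported opening }y.\tag{4}$$

This is the fractional version of (R2), and it implies (R2). If (4) fails even with $\gamma=0$, the probability of tightness tends to zero (Appendix E).

**Proposition 6.2 (Screening).** *If $P$ is stable, there is $Z_n=\mathcal O_{\mathbb P}(1)$ such that every finitely supported opening satisfies*
$$\Phi_n(y)\ge F_n(m)+\tfrac\gamma2D(y)-Z_n/n.$$

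Thus a competitive solution puts nearly all its mass on $\mathcal O_{\mathbb P}(1)$ samples.

**Theorem 6.3 (Limit law).** *If $P$ is stable, then $n^{2/d}(\mathrm{IP}_n-\mathrm{LP}_n)$ converges in distribution to $\mathcal G$, and*
$$\lim_{n\to\infty}\mathbb P(\text{the LP is tight})=\theta(P)\in(0,1).$$
*The probability that the optimal $y$ is unique and integral has the same limit.*

**Proposition 6.4 (Determinant bound).** *Let $P$ be stable and $0\prec K\preceq Q$. Suppose every profile with $\bar y=0$ has a coupling $U=(U_1,\dots,U_k)$ with $\Psi(\mathbf y)\ge\mathbb E\,U^\top KU$. Then $\theta(P)\ge\det K/\det Q$. The hypotheses hold for $K=\gamma I$. They also hold for the block-diagonal matrix with blocks*
$$K_a=\tfrac12H_a-\sum_{b\ne a}\int g_ag_a^\top\,d\nu_{ab},\tag{5}$$
*whenever these blocks are positive definite.*

These three results are proved in Appendix C.

## 7 Tightness Guarantees for Gaussians and Mixtures

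**Theorem 7.1 (Stable distributions).**

1. *For $p=k=2$, every regular distribution is stable. This includes every Gaussian with covariance eigenvalues $\sigma_1^2>\sigma_2^2\ge\dots\ge\sigma_d^2>0$, for which*
$$\Big(1-\frac2\pi\Big)\prod_{j\ge2}\Big(1-\frac{\sigma_j^2}{\sigma_1^2}\Big)\le\theta<1.$$
2. *Fix distinct $v_1,\dots,v_k$, positive weights $w_a$, and continuous densities $0<f_a(x)\le Ce^{-|x|/C}$. For either $p$ and all large $\Delta$, the mixture $\sum_aw_af_a(\cdot-\Delta v_a)$ is stable, and $1-C'e^{-\Delta/C'}\le\theta<1$. For Gaussian components, $\Delta^2$ may replace $\Delta$ in the exponent.*
3. *For either $p$, every $k,d\ge2$ and all small $\varepsilon>0$, the Gaussian $\mathcal N(0,\mathrm{diag}(1,\varepsilon^2,\dots,\varepsilon^2))$ is stable, and $1-C\varepsilon\le\theta<1$ with $C=C(k,d)$.*

Part 3 shows that frequent tightness needs no cluster structure. Rotational symmetry, in contrast, can destroy it.

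**Theorem 7.2 (Isotropic Gaussians).** *Let $P=\mathcal N(0,I_d)$. Suppose that either (i) $k,d\ge3$, or (ii) $p=1$, $k=2$ and $d$ is sufficiently large. Then $\mathbb P(\mathrm{IP}_n-\mathrm{LP}_n\ge\eta)\to1$ for some $\eta>0$.*

Appendices D and E give the proofs.

## 8 Conclusion

On regular distributions with overlap, the $k$-median LP is not tight with high probability. On stable ones it is tight with a nontrivial limiting probability, which can be close to one for a single Gaussian, and its gap is $\mathcal O_{\mathbb P}(n^{-2/d})$. Both effects come from the boundary points shared by adjacent centers.

Our results are asymptotic, with $k$ and $d$ fixed. They do not cover every degenerate distribution. In particular, the isotropic Gaussian remains open for $d=2$, and for $k=2$ when $p=2$ or $d$ is small.

## A Proof of the Boundary-Point Expansion

Positive constants $c,C$ may change from line to line. For $x\in V_a$, write
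$$\varphi_x(\mathbf y^h)-c_a=h\,g_a\cdot\bar y_a+\int r(x,hu)\,dy_a(u)-N_x(\mathbf y),$$
where
$$r(x,v)=c(x,m_a+v)-c_a-g_a\cdot v,\qquad N_x=\mathbb E\,c(x,m_a+hU_a)-\varphi_x(\mathbf y^h).$$

**Single-center terms.** We have
$$0\le r(x,v)\le|v|^2\big(1+|x-m_a|^{-1}\big),\tag{6}$$
and this bound is integrable because $d\ge2$. So $h^{-2}r(x,hu)$ converges in $L^1(P)$, and $h^{-2}P_n[1_{V_a}r(x,hu)]\to\frac12u^\top H_au$ in probability. These functions are convex in $u$, so the convergence is uniform on compact sets. The same holds with $P$ in place of $P_n$.

**Localization of the interaction.** Near the centers, $c(x,\cdot)$ has Lipschitz constant $L(x)=C(1+|x|)$. Hence $N_x=0$ outside the band $\{\mu\le2hRL\}$. Inside it,
$$0\le N_x\le2hRL,\qquad|N_x(\mathbf y)-N_x(\mathbf y')|\le2hL\sum_aW_1(y_a,y'_a),\tag{7}$$
where $W_1$ is the Wasserstein distance.

Split the band according to the two nearest centers $m_a,m_b$. Write $x=x_0+se$, with $x_0$ on their bisector and $e$ its unit normal. Since $|c_a-c_b|\ge c|s|/(1+|x|)$, a band point has $|s|\le Ch(1+|x|)^2$. Therefore either $|s|\le Ch(1+|x_0|)^2$ or $|x|\ge c/h$. The second case contributes an exponentially small amount. It follows that $P[L^j1_{\rm band}]=O(h)$ for each $j$.

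**Mean of the interaction.** Substitute $s=ht$. If a third center is strictly nearer to $x_0$, the contribution vanishes for small $h$. Triple ties are null in the bisector. So let $x_0\in T_{ab}$ be a continuity point of $f$. With $e$ suitably oriented, $(c_b-c_a)(x)/h\to\tau=t|\nabla(c_a-c_b)(x_0)|$.

The cheapest unit of mass in a sum of two probability measures costs the expected minimum of the two costs under their antitone coupling. Couple $S_a=g_a(x_0)\cdot U_a$ and $S_b=g_b(x_0)\cdot U_b$ antitonically. Then
$$N_x/h\to\begin{cases}\mathbb E(S_a-S_b-\tau)_+,&\tau>0,\\ \mathbb E(S_b-S_a+\tau)_+,&\tau<0.\end{cases}$$
The integral over $\tau$ is $\frac12\mathbb E(S_a-S_b)^2$, and the antitone coupling maximizes this quantity. By dominated convergence, $h^{-2}PN$ tends to the term subtracted in (2).

**Fluctuations.** The variance of $h^{-2}P_nN$ is $O(1/(nh))\to0$. By (7), its Lipschitz constant in $\mathbf y$ is $\mathcal O_{\mathbb P}(1)$, and that of $h^{-2}PN$ is $O(1)$. Profiles on a closed ball form a $W_1$-compact set, so both limits are uniform. ∎

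## B Proofs for the Two-Center Obstruction

From now on, $h=n^{-1/d}$, so $1/n\le h^2$.

### B.1 Probabilistic Tools

**Poisson limit.** For each $a$, list the points $(x_i-m_a)/h$ by increasing norm. These lists and $\xi_n$ converge jointly in distribution to $(\Pi_1,\dots,\Pi_k,\xi)$. Here $\xi$ is independent of $\Pi$, is Gaussian if $d=2$, and is zero otherwise.

The lists converge by the Poisson limit theorem. For the joint statement, condition on the samples within $Rh$ of the centers. They contribute $\mathcal O_{\mathbb P}(1/(nh))$ to $\xi_n$. The other samples are i.i.d. from a law under which $(1_{V_a}g_a)_a$ has mean $O(1/n)$ and convergent covariance, so the central limit theorem applies.

Put $w=-\frac12Q^{-1}\xi$. By (3),
$$\Psi(\mathbf y)+\xi\cdot\bar y=\Psi(\mathbf y-w)-Q(w).\tag{8}$$
Since $\Pi-w$ has the law of $\Pi$, the linear term does not affect the law of the limiting gap.

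**Deviation bound.** Let $\psi_z(x)$ be Lipschitz in $z$ on $|z-z_0|\le1$, with a square-integrable constant. Then for every $\eta>0$,
$$\sup_{|z-z_0|\le1}\Big\{|(P_n-P)(\psi_z-\psi_{z_0})|-\eta|z-z_0|^2\Big\}=\mathcal O_{\mathbb P}(1/n).\tag{9}$$
Indeed, the expected supremum of the first term over $|z-z_0|\le t$ is at most $Ct/\sqrt n$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Apply Markov's inequality on shells with radii $2^j\sqrt{A/n}$. The left side of (9) then exceeds $A/n$ with probability $O(A^{-1/2})$.

**Almost-sure convention.** It suffices to prove each limit along a further subsequence of an arbitrary subsequence. By tightness and Skorokhod representation, we may therefore assume almost-sure convergence of the lists, of $\xi_n$, of the errors in Proposition 4.1 for all integer $R$, and of the $\mathcal O_{\mathbb P}(1)$ variables below. The samples are placed on the new space using their conditional laws.

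### B.2 Proof of Theorem 5.2

Let $\hat z$ be an optimal integral solution. Opening the sample nearest each center gives $F_n(\hat z)\le F_n(m)+\mathcal O_{\mathbb P}(h^2)$. Near-minimizers of $F_n$ converge to the minimizers of $F$ by Wald's theorem (van der Vaart, 1998, Theorem 5.14), applied on $(\mathbb R^d\cup\{\infty\})^k$. So $\hat z\to m$ after relabeling.

Now (R2) and (9) give $|\hat z-m|=\mathcal O_{\mathbb P}(h)$. Proposition 4.1 yields
$$h^{-2}(\mathrm{IP}_n-F_n(m))\to\min_{u\in\Pi}\{Q(u)+\xi\cdot u\}.\tag{10}$$

Take $a,b,u,v,q,\kappa$ from Proposition 5.1. Choose $R>2$ so that $Q>q$ outside the ball of radius $R$. Consider the event that, within radius $R$, the components of $\Pi-w$ consist of exactly these points:

- one point within $\epsilon$ of each of $\pm u$ in component $a$;
- one point within $\epsilon$ of each of $\pm v$ in component $b$;
- one point within $\epsilon$ of $0$ in every other component.

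This event has positive probability. For small $\epsilon$, the half-integral profile on these points beats every tuple of $\Pi-w$ by at least $\kappa/2$. On this event, (8), (10) and Proposition 4.1 give $\mathrm{IP}_n-\mathrm{LP}_n\ge\kappa h^2/4$ for all large $n$. ∎

## C Proofs for Screening and the Limit Law

### C.1 Dual Certificates

Call a function $\alpha$ a *threshold* if $c_{(1)}\le\alpha\le c_{(2)}$. Its contribution function is $G(z)=P(\alpha-c(\cdot,z))_+$, with sample version $G_n$. Define the nonnegative slack
$$s_x(y)=\int_0^{\alpha}(y(B_{x,r})-1)_+\,dr+\int_\alpha^\infty(1-y(B_{x,r}))_+\,dr.$$
Since $s_x(y^*)=0$, formula (1) gives
$$\Phi(y)-F(m)=-\int G\,d(y-y^*)+Ps(y).\tag{11}$$
For $z\in V_a$, direct expansion gives
$$G(m_a)-G(z)=P[1_{V_a}(c(\cdot,z)-c_a)]-b(z),\tag{12}$$
where
$$b(z)=P\big[1_{V_a}(c(\cdot,z)-\alpha)_++1_{V_a^c}(\alpha-c(\cdot,z))_+\big]\ge0.$$
Both identities also hold for $P_n$.

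**Lemma C.1.** *If (4) holds, then for each $\sigma\in[-1,1]^k$ there is a threshold such that, for all finitely supported openings $y$,*
$$-\int G\,d(y-y^*)\ge\gamma\int\rho^2dy+\gamma\sum_a\sigma_a(y(V_a)-1).\tag{13}$$

*Proof.* Given $y$, let $y'=y^*+(y-y^*)/k$. Then $y'(B_{x,r})\le1$ for $r<c_{(1)}$, and $y'(B_{x,r})\ge1$ for $r\ge c_{(2)}$. So $\alpha=\inf\{r\ge c_{(1)}:y'(B_{x,r})\ge1\}$ is a threshold with $s_x(y')=0$. Since $D(y')=D(y)/k$, (4) and (11) give (13) for this $y$.

Thresholds form a convex, weakly compact subset of $L^2(P)$. On this set $\int G\,dy^*=P(\alpha-c_{(1)})$. The difference between the two sides of (13) is therefore concave and weakly upper semicontinuous in $\alpha$, and affine in $y$. Under these conditions the minimax theorem (Fan, 1953) exchanges $\max_\alpha$ and $\inf_y$. ∎

*Proof of Proposition 6.2.* Fix these thresholds for $\sigma\in\{\pm1\}^k\cup\{0\}$, and put $E_n=G_n-G$ for each. The integrands are continuous in $z\in\mathbb R^d\cup\{\infty\}$ and bounded by $\alpha$, so $\sup|E_n|\to0$ almost surely. Together with (9), this gives, uniformly over $z\in V_a$,
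$$|E_n(z)-E_n(m_a)|\le\tfrac\gamma2\rho(z)^2+\mathcal O_{\mathbb P}(1/n).$$
Hence $|\int E_n\,d(y-y^*)|\le\frac\gamma2D(y)+\mathcal O_{\mathbb P}(1/n)$, uniformly in $y$. Apply the sample version of (11), and then (13) with $\sigma_a$ the sign of $y(V_a)-1$. ∎

### C.2 Removing Residual Mass

Screening leaves a small mass on distant samples. We show that it cannot lower the limiting cost.

**Lemma C.2.** *Let $y_n$ be openings on the sample with $\Phi_n(y_n)\le F_n(m)+O(h^2)$. Along a subsequence, the weight of each listed sample converges, the limits form a profile $\mathbf y$ on $\Pi$, and*
$$\liminf h^{-2}(\Phi_n(y_n)-F_n(m))\ge\Psi(\mathbf y)+\xi\cdot\bar y.$$

*Proof.* Let $z_{aj}$ be the $j$th nearest sample to $m_a$, and let $u_{aj}\in\Pi_a$ be its rescaled limit. Screening gives $D(y_n)=O(h^2)$. So $y_n(V_a)\to1$, and the mass farther than $Rh$ from the centers is $O(R^{-2})$. A diagonal argument and Fatou's lemma give limiting weights $y_{aj}$ that form a profile.

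Obtain $\mathbf y^J$ by moving, in each component, all weight with $j>J$ to $j=1$. Let $y_n^J$ put these weights on the samples $z_{aj}$. Then $\tau_J=\lim_n\|y_n-y_n^J\|_1$ tends to $0$ as $J\to\infty$.

Use the threshold with $\sigma=0$. Testing (13) on $k\delta_z$ shows that all $G(m_a)$ equal $\max G$. Put $\beta_n(z)=G_n(m_a)-G_n(z)$ on $V_a$. The bound on $E_n$ gives $\beta_n\ge-Ch^2$ everywhere. Combining this with (6) and (12),
$$\limsup_nh^{-2}\big(|\beta_n(z_{aj})|+b_n(z_{aj})\big)\le C(1+|u_{aj}|^2).\tag{14}$$
Here $C$ is random but does not depend on $j$.

Rewrite (11) as
$$\Phi_n(y)-F_n(m)=\int\beta_n\,dy-\sum_aG_n(m_a)(y(V_a)-1)+P_ns(y).$$
The middle term vanishes for $y_n^J$. It is $o(h^2)$ for $y_n$, because the imbalances are $O(h^2)$ and sum to zero. Replacing $y_n$ by $y_n^J$ increases the first term by at most $(C\tau_J+o(1))h^2$.

For the slack, let $x\in V_a$ and $B=B_{x,r}$. Because $y_n^J(V_a)=1$,
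$$(1-y_n^J(B))_+\le y_n^J(V_a\setminus B),\qquad(y_n^J(B)-1)_+\le y_n^J(B\setminus V_a).$$
Each left side also exceeds its value at $y_n$ by at most $\|y_n-y_n^J\|_1$. Integrating over $r$ and $x$ gives
$$P_ns(y_n^J)-P_ns(y_n)\le\sum_{a}\sum_{j\le J}\min\{\|y_n-y_n^J\|_1,\,y^J_{aj}\}\,b_n(z_{aj}).$$
By (14), $\limsup_nh^{-2}(\Phi_n(y_n^J)-\Phi_n(y_n))$ is at most
$$C\tau_J+C\sum_{a,j}\min\{\tau_J,y_{aj}\}(1+|u_{aj}|^2).$$
This tends to $0$ as $J\to\infty$, by dominated convergence. Finally, apply Proposition 4.1 to $y_n^J$ and use the continuity of $\Psi$ in the $2$-Wasserstein distance. ∎

### C.3 Proof of Theorem 6.3

Proposition 4.1 and Lemma C.2 show that $h^{-2}(\mathrm{LP}_n-F_n(m))$ converges to the minimum of $\Psi(\mathbf y)+\xi\cdot\bar y$ over profiles on $\Pi$. With (8) and (10), this proves convergence of the gap. When the limiting gap is positive, the LP is eventually not tight. It remains to treat a zero limiting gap.

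**Uniqueness in the limit.** By (4), Proposition 4.1 and continuity,
$$\Psi(\mathbf y)\ge\gamma\sum_a\mathbb E|U_a|^2.\tag{15}$$
For fixed $\Pi$, the function $w\mapsto\inf_{\mathbf y}\Psi(\mathbf y-w)-Q(w)$ is finite and concave, and every minimizer supplies a supergradient $-2Q\bar y$. So for almost every $w$, all minimizers have the same mean. By stationarity and Fubini's theorem, this holds almost surely at any $w$ independent of $\Pi$.

Suppose a tuple $u\in\Pi$ is a minimizer. Any other minimizer has $\bar y=u$, so (3) gives $\Psi(\mathbf y-\bar y)=0$. By (15), it equals the tuple $u$.

**Exactness for finite $n$.** Let $y_n^\circ$ be the integral solution corresponding to $u$. Suppose that infinitely often some $y_n\ne y_n^\circ$ has $\Phi_n(y_n)\le\Phi_n(y_n^\circ)$.

All numbers $y_n^\circ(B_{x,r})$ are integers. Hence (1) is affine along the ray from $y_n^\circ$ through $y_n$, up to $\ell^1$-distance $1$, and the weights stay nonnegative up to that distance. By this affinity, or by convexity, we may assume $\|y_n-y_n^\circ\|_1=1$. Lemma C.2 then produces a minimizer different from $u$, a contradiction.

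So $y_n^\circ$ is eventually the unique optimum, and both probabilities converge to $\theta(P)$. Theorem 5.2 gives $\theta<1$, and Proposition 6.4 gives $\theta>0$. ∎

### C.4 Proof of Proposition 6.4

Write $K(v)=v^\top Kv$. Let $C_u$ be the Voronoi cell of $u\in\Pi\subset\mathbb R^{kd}$ in the metric $K$, and put $C'_u=u+Q^{-1}K(C_u-u)$. Take $v\in C_u$ and $w=u+Q^{-1}K(v-u)$. For a profile on $\Pi$, let $U$ be the coupling supplied by the hypothesis after centering. Then
$$\begin{aligned}\Psi(\mathbf y-w)-Q(u-w)&=Q(\bar y-u)+\Psi(\mathbf y-\bar y)-2(\bar y-u)^\top K(v-u)\\&\ge\mathbb EK(U-u)-2\,\mathbb E(U-u)^\top K(v-u)\\&=\mathbb EK(U-v)-K(u-v)\ge0.\end{aligned}$$
Thus $\mathcal G=0$ whenever $0\in\bigcup_uC'_u$. Each $C'_u$ lies in the $Q$-Voronoi cell of $u$, so these sets overlap only in null sets. By stationarity,
$$\mathbb P\Big(0\in\bigcup_uC_u'\Big)=\mathbb E\sum_{u\in\Pi\cap[0,1]^{kd}}\mathrm{vol}(C_u')=\frac{\det K}{\det Q},$$
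because the same expectation equals $1$ for the cells $C_u$.

The choice $K=\gamma I$ is valid by (15). For (5), the inequality $(s-s')^2\le2s^2+2s'^2$ gives $\Psi(\mathbf y)\ge\sum_a\mathbb E\,U_a^\top K_aU_a$ for every profile. ∎

## D Proof of Theorem 7.1

By (11), inequality (4) follows from this criterion:

**(∗)** There are $\gamma_1,\gamma_2>0$ such that, for each $\sigma\in\{\pm1\}^k$, some threshold has $G(m_a)+\gamma_1\sigma_a$ independent of $a$, and $G\le G(m_a)-\gamma_2\rho^2$ on $V_a$.

We also use the following theorem of Kieffer (1983). A log-concave density on $\mathbb R$ has a unique optimal $k$-point quantizer when the loss is a convex, strictly increasing, continuously differentiable function of distance.

### D.1 Two Centers with Squared Distances

Assume $Px=0$. Put $\lambda=P|x|^2-F(m)$ and
$$\alpha=P(V_1)c_1+P(V_2)c_2=|x|^2+\lambda.$$
Given $z$, let $A=\{\alpha>c(\cdot,z)\}$, with mass $t$ and mean $x_A$. Then $G(z)=t\lambda+t|x_A|^2-t|z-x_A|^2$. If $0<t<1$, the between-cluster variance of $(A,A^c)$ is $t|x_A|^2/(1-t)$. It is at most $P|x|^2-F(x_A,x_{A^c})$, so
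$$\lambda-G(z)\ge(1-t)\big(F(x_A,x_{A^c})-F(m)\big)+t|z-x_A|^2.$$
If $t=0$ then $G=0$, and if $t=1$ then $G=\lambda-|z|^2$.

So $G\le\lambda$, with equality exactly at $m_1$, $m_2$ and $0$. Also $G$ is continuous and vanishes at infinity. As $z\to m_a$, the set $A$ tends to $V_a$, so (R2) gives $\lambda-G(z)\ge c|z-m_a|^2$ near $m_a$.

Let $O_a$ be a small ball around $m_a$. Subtract $\sum_a\epsilon_a1_{O_a}/P(O_a)$ from $\alpha$, where $\epsilon_a=\epsilon(2+\sigma_a)$. For small $\epsilon$ the result is a threshold. The change lowers $G$ by exactly $\epsilon_a$ on a fixed neighborhood of $m_a$, and by $\epsilon_1+\epsilon_2$ on a fixed neighborhood of $0$. It never raises $G$. This proves (∗).

For a centered Gaussian with covariance $\Sigma$, optimal cells are halfspaces. For normal $e$, the between-cluster variance is $|\Sigma e|^2/e^\top\Sigma e$ times that of the corresponding split of a standard normal variable. The unique optimum is therefore $\pm\sigma_1\sqrt{2/\pi}\,e_1$, where $e_1$ is the top eigenvector. Direct computation gives $H_a=I$ and
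$$B:=\int g_ag_a^\top d\nu_{12}=\tfrac12\,\mathrm{diag}\big(2/\pi,\ \sigma_2^2/\sigma_1^2,\dots,\sigma_d^2/\sigma_1^2\big).$$
Hence $K_a=\frac12I-B\succ0$, and (R2) follows from Proposition 4.1. If $S$ reflects the first coordinate, then
$$Q(u,v)=\tfrac12(|u|^2+|v|^2)-\tfrac12(u-Sv)^\top B(u-Sv).$$
Thus $\det Q=2^{-d}\det(\frac12I-B)$, and $\det K/\det Q=\det(I-2B)$. ∎

### D.2 Overlapping Mixtures

Constants here do not depend on $\Delta$. Since $F(m)=O(1)$, we may relabel so that $|m_a-\Delta v_a|=O(1)$. Then $f(x)\le C\exp(-\min_a|x-m_a|/C)$, and $f\ge c$ on the unit ball about each center. Since $d\ge2$, that ball makes $P[1_{V_a}c(\cdot,z)]$ strongly convex for $z$ within any fixed distance of $m_a$. So $H_a\succeq cI$, and for fixed $R$,
$$P[1_{V_a}(c(\cdot,m_a+u)-c_a)]\ge c_R|u|^2\qquad(|u|\le R).\tag{16}$$

On $V_a$, set $\alpha=c_a+\min\{\mu/2,t_a\}$, with $t_a$ chosen so that $G(m_a)=\sqrt\Delta-\sigma_a$. This is possible because $\mu\ge c\Delta$ outside a set of probability $o(1)$, and it gives $t_a\sim\sqrt\Delta/w_a$. Let $z=m_a+u\in V_a$.

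**Far candidates.** Let $|u|>R$. We have
$$G(m_a)-G(z)=P[1_{V_a}(\min\{c(\cdot,z),\alpha\}-c_a)]-P[1_{V_a^c}(\alpha-c(\cdot,z))_+].$$
The first integrand is always at least $-c_a$. For large $\Delta$, it is at least $R-2$ on the unit ball about $m_a$. Fix $R$ so that the first term is at least $2$. For $b\ne a$ we have $|z-m_b|\ge c\Delta$, so a point $x\in V_b$ contributes to the second term only if $|x-m_b|\ge c\Delta$. That term is therefore $o(1)$.

**Near candidates.** Let $|u|\le R$ and $\ell=p(|x-m_a|+R)^{p-1}$, so that $|c(x,z)-c_a|\le\ell|u|$. On $V_j$ with $j\ne a$, we have $c_a-\alpha\ge(c_a-c_j)/2$. Consequently,
$$b(z)\le\sum_{j\ne a}P\big[1_{V_a\cup V_j}(\ell|u|-|c_a-c_j|/2)_+\big]+|u|^2P[1_{V_a}\ell^2]/t_a.$$
For a point contributing to the $j$th summand, the distances to $m_a$ and $m_j$ differ by at most $C|u|$. Both are then at least $c\Delta$, and the point lies within $C|u|(1+|x-m_a|)$ of the bisector. The tail bound makes the sum at most $Ce^{-\Delta/C}|u|^2$. Thus $b(z)=o(1)|u|^2$, and (12) and (16) complete the proof of (∗).

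All facets are at distance at least $c\Delta$ from the centers. So the integrals in (5) are $O(e^{-\Delta/C})$, and $O(e^{-\Delta^2/C})$ for Gaussian components. Since $Q\preceq\frac12\mathrm{diag}(H_a)$, Proposition 6.4 gives the bound on $\theta$. ∎

### D.3 A Single Elongated Gaussian

Write $x=(x_1,x_\perp)$ with $x_\perp=\varepsilon Y$. Let $z^\circ$ and $y^\circ$ denote projections onto the first axis. Constants here do not depend on $\varepsilon$.

**Step 1: openings on the axis.** On the axis, $F$ is the quantization error of the standard normal density $\phi$ with loss $\ell_\varepsilon(t)=\mathbb E(t^2+\varepsilon^2|Y|^2)^{p/2}$. If $I_a$ is the interval served by $z_a$, then
$$\partial_aF=-\int_{I_a-z_a}\ell_\varepsilon'(t)\,\phi(t+z_a)\,dt.$$
At $\varepsilon=0$ the ordered minimizer is unique. Its Hessian has nonpositive off-diagonal entries. Translating all centers together and using stationarity shows that its row sums are $p\int_{I_a}|t-z_a|^p\phi>0$. The Hessian is therefore positive definite.

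As $\varepsilon\to0$, $F$ converges uniformly. By the displayed formula, it also converges in $C^2$ near this minimizer. So for small $\varepsilon$ there is an axis minimizer $m$ with $F(z)\ge F(m)+c\min\{1,|z-m|^2\}$ for all ordered axis tuples. Define $V_a$ and $D$ from this $m$. Symmetry gives $P[1_{V_a}g_a]=0$.

For an opening on the axis we use the standard systematic rounding. Select the points at cumulative masses $T,T+1,\dots,T+k-1$, with $T$ uniform on $(0,1)$. An interval $I$ is hit with probability $\min\{1,y(I)\}$, so by (1) the expected cost is $\Phi(y)$. Since $D$ is convex and $D(\sum_a\delta_{z_a})\le C\min\{1,|z-m|^2\}$,
$$\Phi(y)\ge F(m)+cD(y)\quad\text{for openings on the axis.}\tag{17}$$

**Step 2: misassigned points.** Let $\omega=\min\{1,\mathrm{dist}(x,\bigcup_a\partial V_a)\}/(1+|Y|)$. Then $\mu\ge2c_0\omega$ for some $c_0>0$. For $0\le\psi\le1$ and $W\ge0$, we have $\psi W\le W1\{\omega\le tW\}+\psi\omega/t$. Optimizing over $t$ shows that
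$$P[W1\{\omega\le tW\}]\le\eta^2t\ \text{ for all }t>0\quad\Longrightarrow\quad P[\psi W]\le2\eta\sqrt{P[\psi\omega]}.\tag{18}$$
Conditioning on $Y$ verifies the hypothesis, with $\eta=C$, for $W=1+|x_1|+|Y|$. This function dominates $c|g_a|$.

Let $y$ be any finitely supported opening. Let $\chi(x,z)\in[0,1]$ be the fraction of the mass at $z$ that $x$ uses in an optimal assignment. Define
$$J(z)=P[\,|\chi-1_{V_a}|\,\omega\,]\quad(z\in V_a),\qquad\Phi^\circ=\int P[\chi\,c(\cdot,z^\circ)]\,dy\ge\Phi(y^\circ).$$
Take $\alpha=c_{(1)}+c_0\omega$ and $\lambda_a=c_0P[1_{V_a}\omega]$. For $z\in V_a$ and $u=z^\circ-m_a$, convexity and (18) give
$$P[\chi(\alpha-c(\cdot,z^\circ))]\le\lambda_a-c_0J-P[(\chi-1_{V_a})g_a]\cdot u\le\lambda_a-\tfrac{c_0}2J+C|u|^2.$$
The left side is also at most $P\alpha\le C$, so $\rho(z^\circ)^2$ may replace $|u|^2$. Integrating against $y$ gives $\Phi^\circ\ge F(m)+\frac{c_0}2\int J\,dy-CD(y^\circ)$. A convex combination with (17) yields, for some $\gamma_1>0$,
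$$\Phi^\circ\ge F(m)+\gamma_1\Big(D(y^\circ)+\int J\,dy\Big).\tag{19}$$

**Step 3: leaving the axis.** Let $e=c(x,z)-c(x,z^\circ)$. We claim that for some $\gamma_2>0$ and all small $\varepsilon$,
$$P[\chi e]\ge\gamma_2\min\{1,|z_\perp|^2\}-\tfrac{\gamma_1}2\big(J+\rho(z^\circ)^2\big).\tag{20}$$
Fix $\kappa\in(0,1)$ so that every center is at least $4\kappa$ from the cell boundaries, and fix a small constant $j_0\le\kappa^2/4$. We always have $e\ge-|x_\perp|^p$. This proves (20) when $J+\rho(z^\circ)^2\ge j_0$, provided $\gamma_2\le\gamma_1j_0/4$.

Otherwise, write $e=-p\,(x_\perp\cdot z_\perp)|x-z^\circ|^{p-2}+r$, where $r\ge0$ by convexity.

The linear term integrates to zero on $V_a$. Apply (18) to $W=|x_\perp||x-z^\circ|^{p-2}$. If $p=2$, or if $|x_1-m_{a,1}|\ge\kappa$, then $W\le C\varepsilon|Y|$, and this part contributes at most $C\varepsilon^2t$ to the hypothesis. The remaining part has $\omega\ge c/(1+|Y|)$ and contributes at most $CtP[(1+|Y|)W^2]\le C\varepsilon t$. So the linear term lowers $P[\chi e]$ by at most $C\sqrt{\varepsilon J}\,|z_\perp|$.

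The set $A=\{\kappa\le x_1-m_{a,1}\le2\kappa,\ |Y|\le1\}\subset V_a$ has probability at least $c$. On it, $\omega\ge c$, and $c(x,z)$ is strongly convex in $z_\perp$ for $|z_\perp|\le1$. Hence $r\ge c\min\{|z_\perp|^2,|z_\perp|\}$ on $A$. For small $j_0$ we have $P[\chi1_A]\ge P(A)/2$. Therefore
$$P[\chi e]\ge c\min\{|z_\perp|^2,|z_\perp|\}-C\sqrt{\varepsilon J}\,|z_\perp|,$$
which gives (20).

Integrating (20) against $y$ and adding (19) proves (4), with $\gamma$ independent of $\varepsilon$. In particular, $m$ is the global minimizer and $Q\succeq\gamma I$.

**Step 4: the probability.** On $T_{a,a+1}$ we have $g_a=-s_ae_1+O(\varepsilon|Y|)$ and $g_{a+1}=s_ae_1+O(\varepsilon|Y|)$, with $0<s_a\le C$. Without the error terms, one coupling would attain every maximum in (2), namely any coupling whose first coordinates are comonotone. For such a coupling,
$$\Psi(\mathbf y)\ge\mathbb EQ(U)-C\varepsilon\,\mathbb E|U|^2\ge(1-C\varepsilon)\,\mathbb EQ(U).$$
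Apply Proposition 6.4 with $K=(1-C\varepsilon)Q$. ∎

## E Proof of Theorem 7.2

It suffices to find an opening with $\Phi(y)<F(m)$. Approximate it by a finitely supported opening and move each atom to its nearest sample. This gives $\limsup\mathrm{LP}_n\le\Phi(y)$ almost surely. Meanwhile $\mathrm{IP}_n\ge\min F_n\to F(m)$, because $P_n\to P$ in the $p$-Wasserstein distance. Suppose, for contradiction, that no such opening exists.

### E.1 Averaging Rotated Optima

The average of $y^*$ and a rotated copy costs at most $F(m)$. It costs strictly less if some point is closer to two centers of one copy than to every center of the other. Hence $c_{(1)}(x)\le c_{(2)}(x')$ whenever $|x|=|x'|$.

For a unit vector $e$, let $t_1(e)\ge t_2(e)$ be the two largest values of $m_a\cdot e$. Letting $|x|\to\infty$ gives $\max t_2\le\tau:=\min t_1$. Thus the open caps $\{e:m_a\cdot e>\tau\}$ are disjoint, and the closed caps $\{e:m_a\cdot e\ge\tau\}$ cover the sphere.

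If $\tau<0$, any two open caps meet, which is impossible. If $\tau>0$, the closed caps are smaller than hemispheres and meet pairwise in at most one point. Removing finitely many points would then disconnect the sphere, which is impossible for $d\ge3$. So $\tau=0$. It follows that at most two centers are nonzero, and that two nonzero centers point in opposite directions.

### E.2 At Least Three Centers

The only remaining possibility is $k=3$, with one center at $0$ whose cell is a slab $V$. Take a rotated copy whose slab $V'$ is not parallel to $V$. Move the middle center to $te$ in the first copy and to $-te$ in the second. By stationarity, each copy costs at most $F(m)+O(t^2)$.

In their average, a point of $V\setminus V'$ may use the nearer of $\pm te$ in place of $te$. Choose $e$ so that $x\cdot e<0$ on an open subset of $V\setminus V'$. The saving is at least $ct$, a contradiction for small $t$. This proves (i).

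### E.3 Two Centers

Let $p=1$ and $k=2$. By Appendix E.1, the centers lie on a line through the origin, say the first axis. On that line the loss is $\ell(t)=\mathbb E(t^2+|x_\perp|^2)^{1/2}$. Kieffer's theorem and symmetry give $m=\pm se_1$, where $s$ is the root of the increasing function $s\mapsto\mathbb E\,\ell'(s-|x_1|)$. Since $\sqrt d\,\ell'(t)\to t$ and $\sqrt d\,|\ell'(t)|\le C|t|$, we have $s^2\to2/\pi$ as $d\to\infty$.

Let $y_0$ spread mass $2$ uniformly on the sphere of radius $s$. Each $x\neq0$ uses the hemisphere facing it. So $\Phi(y_0)=F(m)$, and $y_0(B_{x,r})$ crosses $1$ exactly at $\alpha=(|x|^2+s^2)^{1/2}$. Differentiating (1) gives
$$\frac{d}{dt}\Big|_{t=0^+}\Phi\big((1-\tfrac t2)y_0+t\delta_0\big)=-\tfrac12P\big[\alpha+c_{(1)}-2|x|\big].$$

Put $q=s^2-2s|x_1|$, so that $c_{(1)}=(|x|^2+q)^{1/2}$. Stationarity reads $P[(s^2+q)/c_{(1)}]=0$. Taylor's theorem gives
$$\alpha+c_{(1)}-2|x|-\frac{s^2+q}{2c_{(1)}}=\frac{(s^2+q)^2-2s^4}{8|x|^3}+O\Big(\frac{(1+|x_1|)^3}{|x_\perp|^5}\Big).$$
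Taking expectations and using $s^2+q=2s(s-|x_1|)$, we obtain
$$d^{3/2}\,P\big[\alpha+c_{(1)}-2|x|\big]\to\frac{\pi-3}{\pi^2}>0.$$
For large $d$ the derivative is therefore negative, so some opening costs less than $F(m)$. This proves (ii). ∎
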